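\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\renewcommand{\theequation}{\thesection.\arabic{equation}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}

\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\Lie}{{\rm Lie}^{(\infty)}}
\newcommand{\Sym}{{\rm Sym}^{(\infty)}}

\title{\LARGE \bf
A short proof of the accessibility criteria for affine connection
control systems at velocities in a symmetric closure of constant rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

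\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
In 2011 M. Barbero Li\~n\'an characterized accessibility and
configuration accessibility of analytic affine connection control
systems from velocities in the symmetric closure of the input vector
fields, assuming that the connection restricts to that distribution.
We deduce this theorem from the classical theory of orbits by means of
two elementary identities and a dimension count. The proof needs only
that the symmetric closure has constant rank, which is a strictly
weaker assumption. Under it, the criteria at those velocities coincide
with the ones found by Lewis and Murray at zero velocity.
\end{abstract}

\section{Introduction}

Mechanical systems with a kinetic energy Lagrangian, with or without
linear velocity constraints, are commonly modelled by an
\textbf{affine connection control system (ACCS)}
$\Sigma=(Q,\nabla,\mathscr{Y},U)$, see~\cite{BL}. Here $\nabla$ is an
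affine connection on an $n$-dimensional manifold $Q$, the set
$\mathscr{Y}=\{Y_1,\dots,Y_r\}$ consists of vector fields on $Q$, and
the controls take values in $U\subset\mathbb{R}^r$. The equation of
motion is $\nabla_{\gamma'}\gamma'=u^aY_a(\gamma)$. In terms of the
velocity $\Upsilon=\gamma'$ it reads
\begin{equation}\label{Eq:System}
\Upsilon'=Z(\Upsilon)+u^aY_a^V(\Upsilon),
\end{equation}
with $Z$ the geodesic spray and $Y_a^V$ the vertical lift of $Y_a$.

Lewis and Murray~\cite{LM97} described the accessibility of $\Sigma$
from zero velocity through the symmetric closure
$\cD=\Sym(\mathscr{Y})$. Barbero Li\~n\'an~\cite[Theorem~4.5]{B11}
treated all initial velocities in $\cD$, provided that $\nabla$
restricts to $\cD$. The development in~\cite{B11} first classifies the
iterated brackets of~\eqref{Eq:System} by nested inductions. It then
studies their horizontal and vertical parts using the curvature and a
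lifted connection on $TQ$. Its last step appeals to the proofs of the
accessibility rank theorem and of the theorem of Lewis and Murray.

We give a shorter proof, cf.\ Theorem~\ref{Thm:Main}, valid whenever
$\cD$ has constant rank $k$. The orbit $\cO$ of a velocity in $\cD$
lies in $\cD$, and its tangent spaces contain those of the fibers of
$\cD$. So the projection $\cO\to Q$ has constant rank $\dim\cO-k$, and
both criteria can be read off from $\dim\cO$. The argument involves no
classification of brackets, no horizontal subbundle and no curvature,
and it does not assume the zero-velocity theorem. From control theory
it takes only Theorem~\ref{Thm:Orbit}, the general statement about
analytic systems that underlies the rank theorem used in~\cite{B11}.

The ingredients have earlier sources. The first identity in
Lemma~\ref{Lem:Identities} is basic to~\cite{LM97,B11}, and the second
is a case of the standard formula for horizontal
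lifts~\cite[(15), (19)]{BL11}. The tangency of $Z$ to $\cD$ is one
implication of Lewis's theorem on geodesic
invariance~\cite[Theorem~5.4]{L98}. The use of geodesic invariance to
study an ACCS goes back to the decompositions of Lewis and
Murray~\cite{LM97b}, and the proof of Corollary~\ref{Cor:Explicit} is
in their spirit. The relations in Proposition~\ref{Prop:Tangent} appear
in~\cite[Corollary~3.2 and Proposition~4.4]{B11}, the second under the
assumption that $\nabla$ restricts to $\cD$. We prove all the facts we
need from this list. Our contribution is to observe that they take a
few lines each, and that a rank count along the orbit replaces the rest
of the argument.

Section~\ref{Sec:Notation} fixes the definitions, and
Section~\ref{Sec:Identities} contains the only computation in the
proof. The theorem is proved in Section~\ref{Sec:Description}, followed
by two by-products: the criteria in terms of vector fields on $Q$, and
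a short proof of the classification of brackets in~\cite{B11}.
Section~\ref{Sec:Examples} gives two examples.

As in~\cite{B11}, manifolds are Hausdorff and paracompact, and all
geometric data are real analytic. Without loss of generality $Q$ is
connected. We require only that the affine hull of $U$ is
$\mathbb{R}^r$, which holds for the almost proper control sets
of~\cite{B11}. The admissible controls are locally integrable and
include the piecewise constant ones. We write $\tau_Q\colon TQ\to Q$
for the projection.

\section{Notation and previous concepts}\label{Sec:Notation}

\subsection{Accessibility and orbits}

For a control system, let $\cR(x,\leq t)$ be the set of states reached
from the state $x$ in time at most $t$.

\begin{defin}
An ACCS is \textbf{accessible from $v_q\in TQ$} if $\cR(v_q,\leq t)$
has nonempty interior in $TQ$ for all small $t>0$. It is
\textbf{configuration accessible from $v_q$} if
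$\tau_Q(\cR(v_q,\leq t))$ has nonempty interior in $Q$ for all small
$t>0$.
\end{defin}

We denote by $\Lie(\mathcal{F})$ the real Lie algebra generated by a
family $\mathcal{F}$ of vector fields, and by $\Lie(\mathcal{F})_x$ the
space of its values at $x$. The following result is classical, see
also~\cite[Chapters~2 and~3]{J97}.

\begin{thm}[\cite{K74,N66,SJ72}]\label{Thm:Orbit}
Let $\mathcal{F}$ be a family of analytic vector fields on a manifold
$M$.
\begin{enumerate}
\item $M$ is partitioned into connected, second countable, immersed
submanifolds $\cO$, the \textbf{orbits}, with
$T_x\cO=\Lie(\mathcal{F})_x$ for every $x\in\cO$.
\item Let $\mathcal{F}=\{f_0,\dots,f_r\}$ and consider the system
$\dot x=f_0(x)+u^af_a(x)$, $u\in U$, with
${\rm aff}(U)=\mathbb{R}^r$. For every $x\in\cO$ and $t>0$, the set
$\cR(x,\leq t)$ is contained in $\cO$ and has nonempty interior in the
manifold topology of $\cO$.
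\end{enumerate}
\end{thm}

\subsection{The symmetric closure}

The \textbf{symmetric product} of vector fields on $Q$ is
$\langle X:Y\rangle=\nabla_XY+\nabla_YX$. Let $\cS$ be the smallest
real vector space of vector fields that contains $\mathscr{Y}$ and is
closed under this product. We abbreviate
\begin{align*}
\cD_q&=\Sym(\mathscr{Y})_q=\{X(q)\mid X\in\cS\},\\
\cL&=\Lie(Z,\mathscr{Y}^V).
\end{align*}
When $\cD$ has constant rank $k$ it is a vector subbundle, hence a
closed submanifold of $TQ$ of dimension $n+k$.

\subsection{On connections restricted to distributions}

We say that $\nabla$ \textbf{restricts to} $\cD$ if, for every vector
field $W$, the operator $\nabla_W$ sends sections of $\cD$ to sections
of $\cD$. In~\cite{B11} constant rank is taken for granted together
with this hypothesis. The next standard fact serves only to confirm
that no case of~\cite[Theorem~4.5]{B11} is lost by assuming constant
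rank.

\begin{prop}\label{Prop:Rank}
If $\nabla$ restricts to $\cD$, then $\cD$ has constant rank.
\end{prop}

\begin{proof}
Let $c$ be an integral curve of an analytic vector field $W$, and let
$\alpha$ be a parallel covector field along $c$ that annihilates $\cD$
at some time $t_0$. For $X\in\cS$, the analytic function
$\alpha(X\circ c)$ has $j$th derivative
$\alpha((\nabla_W)^jX\circ c)$, which vanishes at $t_0$ for every
$j\geq0$. So $\alpha$ annihilates $\cD$ at all times. As $t_0$ is
arbitrary, the rank of $\cD$ is constant along $c$. Analytic vector
fields span every tangent space, because $Q$ embeds analytically in a
Euclidean space~\cite{G58}. Their integral curves can thus be
concatenated to join any two points of $Q$.
\end{proof}

\section{Two identities for the geodesic spray}\label{Sec:Identities}

In the second identity below, $T_qX$ is the derivative at $q$ of the
map $X\colon Q\to TQ$.

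\begin{lem}\label{Lem:Identities}
For all vector fields $X,Y$ on $Q$ and all $q\in Q$,
\begin{align}
[[X^V,Z],Y^V]&=\langle X:Y\rangle^V,\label{Eq:Bracket}\\
Z(X(q))&=T_qX(X(q))-\tfrac12\langle X:X\rangle^V(X(q)).
\label{Eq:Spray}
\end{align}
Moreover, $X^V\in\cL$ for every $X\in\cS$.
\end{lem}

\begin{proof}
In a chart, write $\nabla_XY={\rm d}Y\cdot X+\Gamma(X,Y)$, where
${\rm d}Y$ is the Jacobian matrix. In the induced coordinates $(q,v)$
we have $Z=(v,-\Gamma(v,v))$ and $X^V=(0,X)$, so
\begin{equation}\label{Eq:First}
[X^V,Z]=\bigl(X,\,-{\rm d}X\cdot v-\Gamma(X,v)-\Gamma(v,X)\bigr).
\end{equation}
The bracket of this vector field with $Y^V$ is
\[
\bigl(0,\,{\rm d}Y\cdot X+{\rm d}X\cdot Y+\Gamma(X,Y)+\Gamma(Y,X)\bigr),
\]
which gives~\eqref{Eq:Bracket}. Identity~\eqref{Eq:Spray} says that
\[
(X,-\Gamma(X,X))=(X,{\rm d}X\cdot X)-(0,\nabla_XX).
\]
Finally, the vector space $\{X\mid X^V\in\cL\}$ contains $\mathscr{Y}$
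and, by~\eqref{Eq:Bracket}, is closed under the symmetric product. It
therefore contains $\cS$.
\end{proof}

\section{Description of the accessibility algebra}\label{Sec:Description}

\subsection{The accessibility criteria}

\begin{prop}\label{Prop:Tangent}
If $\cD$ has constant rank $k$, then for every $v_q\in\cD$
\[
\cL_{v_q}\subseteq T_{v_q}\cD,\qquad
\dim\bigl(\cL_{v_q}\cap\ker T_{v_q}\tau_Q\bigr)=k.
\]
\end{prop}

\begin{proof}
The vertical vectors in $T_{v_q}\cD$ are those tangent to the fiber
$\cD_q$. They form the $k$-dimensional space
$\{X^V(v_q)\mid X\in\cS\}$, which lies in $\cL_{v_q}$ by
Lemma~\ref{Lem:Identities}. So it is enough to prove the inclusion.

Choose $X\in\cS$ with $X(q)=v_q$. Both terms on the right
of~\eqref{Eq:Spray} are tangent to $\cD$: the first because $X$ maps
$Q$ into $\cD$, the second because $\langle X:X\rangle\in\cS$. Thus
$Z$, like each $Y_a^V$, is tangent to $\cD$ at every point of $\cD$.
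Tangency to a submanifold is preserved by Lie brackets, so the same
holds for all of $\cL$.
\end{proof}

We can now prove~\cite[Theorem~4.5]{B11}, with a weaker hypothesis.

\begin{thm}\label{Thm:Main}
Let $\Sigma$ be an analytic ACCS. Assume that $\nabla$ restricts to
$\cD=\Sym(\mathscr{Y})$ or, more generally, that $\cD$ has constant
rank. Let $v_q\in\cD$.
\begin{enumerate}
\item $\Sigma$ is accessible from $v_q$ if and only if
\[
\cD_q=T_qQ\quad\mbox{and}\quad
\Lie(Z,\mathscr{Y}^V)_{v_q}=T_{v_q}\cD.
\]
\item $\Sigma$ is configuration accessible from $v_q$ if and only if
\[
\Lie(Z,\mathscr{Y}^V)_{v_q}=T_{v_q}\cD.
\]
\end{enumerate}
\end{thm}

\begin{proof}
Let $k$ be the rank of $\cD$. By Proposition~\ref{Prop:Tangent} the
vector fields in~\eqref{Eq:System} are tangent to the closed
submanifold $\cD$, so trajectories that start in $\cD$ stay there.
Apply Theorem~\ref{Thm:Orbit} with $M=\cD$, and let $\cO\subseteq\cD$
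be the orbit of $v_q$. Each $\cR(v_q,\leq t)$, $t>0$, is a subset of
$\cO$ with nonempty interior in $\cO$, and
\[
\dim\cO=\dim\cL_{v_q}\leq\dim\cD=n+k\leq2n.
\]

1) The reachable sets have nonempty interior in $TQ$ exactly when
$\dim\cO=2n$. This means that both inequalities above are equalities,
and these are the two stated conditions.

2) By Proposition~\ref{Prop:Tangent}, applied at each point of $\cO$,
the map $\tau_Q|_{\cO}$ has rank $\dim\cO-k$ everywhere. If
$\cL_{v_q}=T_{v_q}\cD$, this rank is $n$. Then $\tau_Q|_{\cO}$ is an
open map, and every $\tau_Q(\cR(v_q,\leq t))$ has nonempty interior.
Otherwise the rank is everywhere less than $n$. Then $\tau_Q(\cO)$ has
measure zero by Sard's theorem, and its subsets
$\tau_Q(\cR(v_q,\leq t))$ have empty interior.
\end{proof}

The proof of the main theorem is complete. The rest of this section
gives two by-products.

\subsection{On the criteria in terms of vector fields on $Q$}

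The conditions in Theorem~\ref{Thm:Main} turn out to be those
of~\cite{LM97}. In particular they are the same for all velocities in
$\cD_q$.

\begin{corol}\label{Cor:Explicit}
If $\cD$ has constant rank and $v_q\in\cD$, then
\begin{equation}\label{Eq:Projection}
T_{v_q}\tau_Q(\cL_{v_q})=\Lie(\cS)_q.
\end{equation}
Moreover, $\Sigma$ is accessible from $v_q$ if and only if
$\cD_q=T_qQ$, and it is configuration accessible from $v_q$ if and only
if $\Lie(\cS)_q=T_qQ$.
\end{corol}

\begin{proof}
For $X\in\cS$, the vector field $[X^V,Z]\in\cL$ is $\tau_Q$-related to
$X$ by~\eqref{Eq:First}. Brackets of related vector fields are related,
which gives $\supseteq$ in~\eqref{Eq:Projection}.

Conversely, let $N$ be a neighborhood of $q$ in the orbit of $\cS$,
small enough to be embedded in $Q$. Every $X\in\cS$ is tangent to $N$
and maps $N$ into the submanifold $\cD|_N$. The vertical lifts of
elements of $\cS$ are tangent to $\cD|_N$, and by~\eqref{Eq:Spray} so
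is $Z$. Hence $\cL_{v_q}$ lies in $T_{v_q}(\cD|_N)$, which projects
onto $T_qN=\Lie(\cS)_q$.

By Proposition~\ref{Prop:Tangent} we now have
$\dim\cL_{v_q}=k+\dim\Lie(\cS)_q$. So $\cL_{v_q}=T_{v_q}\cD$ if and
only if $\Lie(\cS)_q=T_qQ$, and this is automatic when $\cD_q=T_qQ$.
Theorem~\ref{Thm:Main} gives both criteria.
\end{proof}

\subsection{On primitive brackets}

The classification of brackets in~\cite[Theorem~3.1]{B11} was not
needed above, but it too has a short proof, with no assumption on the
rank. Put $\cA=\{X^V\mid X\in\cS\}$, and let $\cC$ be the Lie algebra
with generators ${\rm ad}_Z^lX^V$, where $X\in\cS$ and $l\geq1$. The
classification follows by evaluating the next equality at any
$v_q\in TQ$.

\begin{prop}\label{Prop:Primitive}
$\cL=\mathbb{R}Z+\cA+\cC$.
\end{prop}

\begin{proof}
Let $\cE=\cA+\cC$. By Lemma~\ref{Lem:Identities}, $\mathbb{R}Z+\cE$
lies in $\cL$. It contains $Z$ and $\mathscr{Y}^V$, so we must show
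that it is a Lie algebra. We have $[\cA,\cA]=0$, and
$[Z,\cE]\subseteq\cC$ because ${\rm ad}_Z$ is a derivation. It remains
to check that $[\cC,\cE]\subseteq\cE$.

Every generator $G={\rm ad}_Z^lX^V$ satisfies $[G,\cA]\subseteq\cE$.
For $l=1$ this is~\eqref{Eq:Bracket}. If it holds for $G$, then for
$Y\in\cS$
\[
[[Z,G],Y^V]=[Z,[G,Y^V]]-[G,[Z,Y^V]]\in\cC.
\]
Thus the generators of $\cC$ belong to
$\{F\mid[F,\cE]\subseteq\cE\}$. By the Jacobi identity this set is a
Lie algebra, so it contains $\cC$.
\end{proof}

\section{Examples}\label{Sec:Examples}

\subsection{A connection that does not restrict}

On $Q=\mathbb{R}^3$ with the Euclidean connection, take
\[
Y_1=\frac{\partial}{\partial x}+y\frac{\partial}{\partial z},\qquad
Y_2=\frac{\partial}{\partial y}-x\frac{\partial}{\partial z}.
\]
Then $\nabla_{Y_1}Y_1=\nabla_{Y_2}Y_2=0$ and
$\nabla_{Y_2}Y_1=-\nabla_{Y_1}Y_2=\partial/\partial z$. All symmetric
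products vanish, so $\cD$ is spanned by $Y_1,Y_2$ and has constant rank
two. Since $\partial/\partial z$ is not a section of $\cD$, the
connection does not restrict to $\cD$. The hypothesis of
Theorem~\ref{Thm:Main} is therefore strictly weaker than the one
in~\cite{B11}. As $[Y_1,Y_2]=-2\,\partial/\partial z$,
Corollary~\ref{Cor:Explicit} shows that from every $v_q\in\cD$ the
system is configuration accessible but not accessible.

\subsection{Rolling disk with one input}

For the rolling disk in~\cite[Section~V-B]{B11}, each of the two input
vector fields $Y$ is nowhere zero and satisfies $\nabla_YY=0$ for the
constrained connection. If only $Y$ is available, then
$\cS=\Lie(\cS)=\mathbb{R}Y$. By Corollary~\ref{Cor:Explicit} the disk
is neither accessible nor configuration accessible from any multiple of
$Y(q)$. No bracket on $TQ$ has to be computed.

\section{CONCLUSIONS AND FUTURE WORKS}

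\subsection{Conclusions}

The accessibility criteria of~\cite{B11} come from one property of the
symmetric closure: along $\cD$, the accessibility distribution is
tangent to $\cD$ and contains the directions of its fibers. For an
analytic ACCS this holds as soon as $\cD$ has constant rank, and the
criteria at every velocity in $\cD$ are then the zero-velocity ones.

\subsection{Future Works}

Theorem~\ref{Thm:Main} does not cover initial velocities outside $\cD$.
There the vertical lifts of $\cS$ still belong to $\cL$, but the upper
bound in Proposition~\ref{Prop:Tangent} is no longer available.
Extending the rank count would require a description of the additional
vertical directions along such orbits.

\begin{thebibliography}{99}

\bibitem{B11}
M. Barbero Li\~n\'an, ``Characterization of accessibility for affine
connection control systems at some points with nonzero velocity,''
arXiv:1109.4544, 2011.

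\bibitem{BL11}
M. Barbero-Li\~n\'an and A. D. Lewis, ``Geometric interpretations of
the symmetric product in affine differential geometry,''
arXiv:1104.1208, 2011.

\bibitem{BL}
F. Bullo and A. D. Lewis, \emph{Geometric Control of Mechanical
Systems}. New York: Springer, 2005.

\bibitem{G58}
H. Grauert, ``On Levi's problem and the imbedding of real-analytic
manifolds,'' \emph{Ann. of Math.}, vol.~68, pp.~460--472, 1958.

\bibitem{J97}
V. Jurdjevic, \emph{Geometric Control Theory}. Cambridge: Cambridge
University Press, 1997.

\bibitem{K74}
A. J. Krener, ``A generalization of Chow's theorem and the bang-bang
theorem to nonlinear control problems,'' \emph{SIAM J. Control},
vol.~12, pp.~43--52, 1974.

\bibitem{L98}
A. D. Lewis, ``Affine connections and distributions with applications
to nonholonomic mechanics,'' \emph{Rep. Math. Phys.}, vol.~42,
pp.~135--164, 1998.

\bibitem{LM97}
A. D. Lewis and R. M. Murray, ``Configuration controllability of simple
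mechanical control systems,'' \emph{SIAM J. Control Optim.}, vol.~35,
pp.~766--790, 1997.

\bibitem{LM97b}
A. D. Lewis and R. M. Murray, ``Decompositions for control systems on
manifolds with an affine connection,'' \emph{Systems Control Lett.},
vol.~31, pp.~199--205, 1997.

\bibitem{N66}
T. Nagano, ``Linear differential systems with singularities and an
application to transitive Lie algebras,'' \emph{J. Math. Soc. Japan},
vol.~18, pp.~398--404, 1966.

\bibitem{SJ72}
H. J. Sussmann and V. Jurdjevic, ``Controllability of nonlinear
systems,'' \emph{J. Differential Equations}, vol.~12, pp.~95--116,
1972.

\end{thebibliography}

\end{document}
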